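\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{The Gerards--Schrijver conjecture fails\\ by a quadratic number of Chv\'atal rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gerards and Schrijver conjectured that a totally half-modular matrix has strong Chv\'atal rank at most $1$ unless it contains one of two matrices, $A_3$ and $A_4$, as a minor. Del Pia recently found a counterexample, for which he proved that the rank is at least $2$. We show that excluding $A_3$ and $A_4$ does not bound the rank by any constant: there are totally half-modular matrices with $n$ columns, with neither minor, and with strong Chv\'atal rank $\Omega(n^2)$. Like Del Pia's matrix, they arise from totally unimodular matrices by doubling two columns, so their subdeterminants are at most $4$ in absolute value. The result is sharp in two respects. All matrices of this form have strong Chv\'atal rank $O(n^2)$, and the conjecture is true for all matrices whose subdeterminants are at most $2$ in absolute value.
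\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P\subseteq\R^n$ be a rational polytope, and let $P_I$ be the convex hull of its integer points. If $w\in\Z^n$ and $wx\le\beta$ holds on $P$, then $wx\le\lfloor\beta\rfloor$ is a \emph{Chv\'atal--Gomory cut} (\emph{CG cut}) for $P$. Imposing all CG cuts on $P$ gives its \emph{Chv\'atal closure} $P'$. We put $P^{(0)}:=P$ and $P^{(i+1)}:=(P^{(i)})'$. The least $i$ with $P^{(i)}=P_I$ is the \emph{Chv\'atal rank} of $P$~\cite{Chv73}.

An integral matrix $A$ with $n$ columns defines the polytopes
\begin{equation}\label{eq:system}
P(A;b,c,l,u):=\{x\in\R^n:\ b\le Ax\le c,\ l\le x\le u\},\qquad b,c,l,u\text{ integral}.
\end{equation}
Their Chv\'atal ranks are bounded~\cite{CGST86}, and the largest one is the \emph{strong Chv\'atal rank} of $A$. When it is $0$ or $1$, the matrix is said to have the \emph{Edmonds--Johnson property} (\emph{EJ property}).

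The name comes from matching theory, where Edmonds and Johnson~\cite{EJ73} established the property for matrices with columns of $\ell_1$-norm at most $2$. Further classes were found by Gerards and Schrijver~\cite{GS86}, by Del Pia and Zambelli~\cite{DZ09}, and by Del Pia, Musitelli and Zambelli~\cite{DMZ18}. These matrices are all \emph{totally half-modular} (\emph{THM}): they are integral, and $2S^{-1}$ is integral for each of their nonsingular square submatrices $S$.

The \emph{minors} of a matrix are the matrices that can be reached from it by the following operations:
\begin{enumerate}[label=(\roman*)]
\item delete a row or a column, change its sign, or reorder the rows or the columns;
\item halve a row that has no odd entry;
\item pivot on an entry $1$, which turns
$\begin{pmatrix}1&\beta\\ \alpha&D\end{pmatrix}$ into $\begin{pmatrix}-1&\beta\\ \alpha&D-\alpha\beta\end{pmatrix}$.
\end{enumerate}
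Minors inherit the EJ property, and the THM matrices
\[
A_3:=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix},\qquad
A_4:=\begin{pmatrix}2&1&1&0\\2&1&0&1\\2&0&1&1\end{pmatrix}
\]
lack it~\cite[Theorem~2.1 and Observation~2.11]{dP09}. This is one direction of the following conjecture, recorded in~\cite{dP09,DMZ18}.

\begin{conjecture}[Gerards--Schrijver]\label{conj:GS}
The THM matrices with the EJ property are exactly those with no minor equal to $A_3$ or $A_4$.
\end{conjecture}

Del Pia~\cite{dP26} refuted the other direction. He gave a THM matrix $A_6$ of size $5\times6$ that has neither minor and has strong Chv\'atal rank at least $2$, and he announced two more such matrices, $A_6^+$ and $A_7$. These examples leave room for a weaker form of the conjecture, in which two rounds of cuts, or some other fixed number, always suffice when $A_3$ and $A_4$ are excluded.

\subsection*{The counterexamples}

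We rule this out. Let $\T$ be the class of matrices that arise from a totally unimodular matrix by multiplying two of its columns by $2$. It contains $A_6$.

\begin{theorem}\label{thm:main}
For every $n\ge2400$, there is a matrix $A\in\T$ with $n$ columns and $O(n)$ nonzero entries such that
\begin{enumerate}[label=(\alph*)]
\item $A$ is THM, and its subdeterminants lie in $\{0,\pm1,\pm2,\pm4\}$;
\item the strong Chv\'atal rank of $A$ is at least $\frac16\lfloor n/2400\rfloor^2$;
\item $A$ has no minor equal to $A_3$ or $A_4$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:false}
The strong Chv\'atal rank of THM matrices with $n$ columns and no minor equal to $A_3$ or $A_4$ has no upper bound of order $o(n^2)$. In particular, it is unbounded.
\end{corollary}

Neither the exponent $2$ in (b) nor the number $4$ in (a) can be improved.

\begin{theorem}\label{thm:upper}
Every matrix in $\T$ with $n$ columns has strong Chv\'atal rank $O(n^2)$.
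\end{theorem}

\begin{theorem}\label{thm:bimodular}
A matrix whose subdeterminants lie in $\{0,\pm1,\pm2\}$ has the EJ property if and only if it has no minor equal to $A_4$.
\end{theorem}

The nonzero subdeterminants of a THM matrix are powers of $2$ up to sign, because $\det S\cdot\det(2S^{-1})$ is a power of $2$. So Conjecture~\ref{conj:GS} is true as long as all subdeterminants are smaller than $4$ in absolute value, and at $4$ the rank can already be quadratic.

The polytopes that we use for Theorem~\ref{thm:main} lie in $[0,1]^n$. The first polytopes in the cube with quadratic Chv\'atal rank were found by Rothvo\ss{} and Sanit\`a~\cite{RS17}. They are built from a knapsack constraint with exponentially large coefficients. We use their way of counting rounds, and our task is to make it apply to a system with very small subdeterminants and with excluded minors. For polytopes in the cube, Eisenbrand and Schulz~\cite{ES03} proved the upper bound $O(n^2\log n)$, and Del Pia~\cite{dP26b} recently obtained a quadratic one. These bounds do not give Theorem~\ref{thm:upper}, in which $l$ and $u$ are arbitrary.

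\subsection*{Proof ideas}

\paragraph{Total half-modularity (Section~\ref{sec:graphs}).} Our systems consist of inequalities $x_p\le x_q$ and three additional rows. The additional rows come from $A_6$, and they prevent three binary variables $t_1,t_2,t_3$ from being all zero. As in~\cite{dP26}, the rows and bounds are the edges of a graph in which two edges have half length.

\paragraph{Quadratic Chv\'atal rank (Section~\ref{sec:rank}).} On a suitable face of the integer hull, every integer point has exactly one $t_i$ equal to $1$. For each $i$ we place a cube in this face, and a linear function is constant on the three cubes only if its coefficients satisfy certain equations. We show that these equations can simulate any sparse additive system with a positive solution. We choose a system that integer vectors of moderate size violate by $\Omega(n)$. Then, for $\Omega(n^2)$ rounds, a point near the face can escape the cuts by giving up only a fraction $O(1/n)$ of its distance in each round.

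\paragraph{Minors (Section~\ref{sec:nominor}).} The argument of~\cite{dP26} that excludes $A_3$ from $A_6$ depends only on the neighbors of two vertices. It therefore tolerates any number of inequalities $x_p\le x_q$. We give a short version of it.

\paragraph{Sharpness (Section~\ref{sec:sharp}).} For Theorem~\ref{thm:upper}, we show that the facets of the integer hull have coefficients with $O(n)$ bits, and we spend $O(n)$ rounds on each bit. For Theorem~\ref{thm:bimodular}, we pass to a totally unimodular cone with one parity constraint and decompose the associated binary matroid.

\medskip
We close with remarks and open questions in Section~\ref{sec:remarks}.

\section{Total half-modularity}\label{sec:graphs}

In this section we attach a matrix $A(D)\in\T$ to a digraph $D$. The digraph will be chosen in Section~\ref{sec:rank}.

Let $D$ be a loopless digraph whose node set $V$ contains three distinguished nodes $t_1,t_2,t_3$. There is a variable $x_p$ for each $p\in V$, and there are two more variables $y_1,y_2$, so that $n=|V|+2$. We abbreviate $x_{t_i}$ to $t_i$, and we identify row vectors with linear forms. The matrix $A(D)$ has the row $x_p-x_q$ for each arc $(p,q)$, and the three rows
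\[
\rho_1:=t_1-t_3+2y_1,\qquad \rho_2:=t_3-t_2+2y_2,\qquad \rho_3:=\rho_1+\rho_2.
\]

For a matrix $X$, let $E(X)$ be the family consisting of its rows and of the unit row vectors $e_j$, one for each column. Following~\cite{dP26}, we describe $E(A(D))$ by a graph $\Gamma$. Its vertex set is $V\cup\{o,\gamma,\delta\}$, and its vertices carry the affinely independent vectors
\[
f_o:=0,\qquad f_p:=e_p\quad(p\in V),\qquad f_\gamma:=e_{t_1}+2e_{y_1},\qquad f_\delta:=e_{t_2}-2e_{y_2}.
\]
The \emph{heavy} edges of $\Gamma$ are $op$ for $p\in V$, $pq$ for each arc $(p,q)$, and $\gamma t_3$, $t_3\delta$, $\gamma\delta$. The \emph{light} edges are $\gamma t_1$ and $t_2\delta$. The vector of an edge $pq$ is $f_p-f_q$ if the edge is heavy, and $\frac12(f_p-f_q)$ if it is light. The last three heavy edges give $\rho_1,\rho_2,\rho_3$, and the light edges give $e_{y_1},e_{y_2}$. Thus the vectors of the edges are the elements of $E(A(D))$, up to sign.

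\begin{proposition}\label{prop:THM}
The matrix $A(D)$ belongs to $\T$. Every matrix in $\T$ is THM and has all its subdeterminants in $\{0,\pm1,\pm2,\pm4\}$.
\end{proposition}

\begin{proof}
The edges $op$ and the light edges form a spanning tree of $\Gamma$. After the columns of $y_1$ and $y_2$ are halved, each row of $A(D)$ is the signed incidence vector of the tree path between the ends of its edge. So the halved matrix is the transpose of a network matrix, and it is totally unimodular~\cite[Section~19.3]{Sch86}.

A nonsingular square submatrix of a matrix in $\T$ has the form $S\Delta$, where $S$ is unimodular and $\Delta$ is diagonal, with at most two diagonal entries $2$ and the others $1$. Its determinant divides $4$, and its inverse $\Delta^{-1}S^{-1}$ is half-integral.
\end{proof}

For any matrix in $\T$, we write $y=(y_1,y_2)$ for the variables of the doubled columns. A \emph{fiber} of a polytope $P$ of the form~\eqref{eq:system} is obtained by fixing $y$ to an integer vector. The other columns form a totally unimodular matrix, so every fiber is contained in $P_I$.

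\section{Quadratic Chv\'atal rank}\label{sec:rank}

In this section we prove Theorem~\ref{thm:main}(b). Section~\ref{sec:criterion} gives a criterion for large rank, Section~\ref{sec:systems} provides a system of equations, and Section~\ref{sec:digraph} turns this system into a digraph.

\subsection{A criterion for large rank}\label{sec:criterion}

The following lemma is a variant of the argument of Rothvo\ss{} and Sanit\`a~\cite{RS17}.

\begin{lemma}\label{lem:criterion}
Let $P\subseteq\R^n$ be a rational polytope, let $z\in P_I$, and let $j$ be a coordinate. Put $\gap(w):=\max\{wx:x\in P_I\}-wz$. Let $\theta>0$ and $N_1\ge2N_0>0$, and assume that
\begin{enumerate}[label=(\alph*)]
\item $z+\varepsilon e_j\in P\setminus P_I$ whenever $0<\varepsilon\le\theta/(2N_0)$;
\item $\gap(w)\ge\theta$ for every $w\in\Z^n$ with $N_0\le w_j\le N_1$.
\end{enumerate}
Then the Chv\'atal rank of $P$ is at least $\theta\ln(N_1/(2N_0))$.
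\end{lemma}

\begin{proof}
Let $\varepsilon_i:=\frac{\theta}{2N_0}(1+1/\theta)^{-i}$, and let $K$ be the largest $i$ with $\varepsilon_iN_1\ge\theta$. We prove by induction that $z+\varepsilon_ie_j\in P^{(i)}$ for $0\le i\le K$. For $i=0$ this holds by (a). Let $i\ge1$. The point lies in $P^{(i-1)}$ by convexity. A CG cut $wx\le\lfloor\beta\rfloor$ for $P^{(i-1)}$ satisfies
\[
\lfloor\beta\rfloor-wz\ \ge\ \max\{\gap(w),\ w_j\varepsilon_{i-1}-1\},
\]
so it suffices to show that this maximum is at least $w_j\varepsilon_i$.

If $w_j\varepsilon_i\ge\theta$, then $w_j\varepsilon_{i-1}-1=w_j\varepsilon_i+w_j\varepsilon_i/\theta-1\ge w_j\varepsilon_i$. Otherwise $w_j<N_1$, and we claim that $\gap(w)\ge w_j\varepsilon_i$. This is clear if $w_j\le0$, and it follows from (b) if $w_j\ge N_0$. If $0<w_j<N_0$, choose an integer $r$ with $N_0\le rw_j\le2N_0$. Then (b), applied to $rw$, gives $\gap(w)\ge\theta/r\ge w_j\varepsilon_0$.

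Hence $P^{(K)}\ne P_I$ by (a), and the rank is at least
\[
K+1>\frac{\ln(N_1/(2N_0))}{\ln(1+1/\theta)}\ge\theta\ln\frac{N_1}{2N_0}.\qedhere
\]
\end{proof}

\subsection{Additive systems}\label{sec:systems}

An \emph{additive system} is a finite list of equations in which each side is a nonempty sum of unknowns, and each unknown occurs at most three times in the whole list. Here $2r$ stands for $r+r$ and counts as two occurrences. Given values for the unknowns, the \emph{error} of an equation is its left side minus its right side. The \emph{defect} is the sum of the absolute values of all errors.

\begin{lemma}\label{lem:system}
For every integer $k\ge1$, there is an additive system with $120k+2$ unknowns, one of which is called $a_0$, and with at most four terms in each equation, such that
\begin{enumerate}[label=(\alph*)]
\item the system has a solution in positive real numbers;
\item every integer assignment with $2k\le a_0\le2^{5k}$ has defect greater than $k$.
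\end{enumerate}
\end{lemma}

\begin{proof}
Let $m:=40k$. For $\beta\in\{0,1\}^m$, consider the $3m+1$ equations
\[
r_0=a_0,\qquad a_j=a_{j-1},\qquad 2r'_j=r_{j-1},\qquad 2r_j=r'_j+\beta_ja_j\qquad(1\le j\le m).
\]
They form an additive system with $3m+2$ unknowns, and $a_0=1$ extends to a positive solution. We count the vectors $\beta$ for which (b) fails.

For each such $\beta$, fix an integer assignment with $2k\le a_0\le2^{5k}$ whose vector of errors $\eta\in\Z^{3m+1}$ has $\|\eta\|_1\le k$. The numbers $r_0,a_1,\dots,a_m$ are determined by $a_0$ and $\eta$, and they lie in $[\frac12a_0,\frac32a_0]$. Eliminating $r'_j$ gives
\[
4r_j=r_{j-1}+2\beta_ja_j+d_j,
\]
where $d_j$ is determined by $\eta$ and $|d_j|\le2k\le a_0$. By induction $|r_j|\le2a_0$ for all $j$, and
\[
4^mr_m=r_0+\sum_{j=1}^m4^{j-1}(2\beta_ja_j+d_j).
\]
So the triple $(a_0,r_m,\eta)$ determines $\sum_j\beta_j4^{j-1}a_j$. Each of the numbers $4^{j-1}a_j$ exceeds the sum of the preceding ones, since this sum is less than $\frac13 4^{j-1}\cdot\frac32a_0$. Therefore the triple determines $\beta$.

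There are at most $2^{5k}$ choices for $a_0$ and at most $2^{5k+3}$ for $r_m$. As $(33/31)^8<2$, the number of choices for $\eta$ is at most
\[
\sum_{\eta\in\Z^{3m+1}}32^{\,k-\|\eta\|_1}=32^k\Bigl(\frac{33}{31}\Bigr)^{120k+1}\le2^{21k}.
\]
Thus (b) fails for at most $2^{31k+3}$ of the $2^{40k}$ vectors $\beta$.
\end{proof}

\subsection{The digraph and its polytope}\label{sec:digraph}

Let $n\ge2400$ and $k:=\lfloor n/2400\rfloor$, and fix a system as in Lemma~\ref{lem:system}. We first construct a set of \emph{inner nodes}, each of which is \emph{lower} or \emph{upper}, and a family of sets of inner nodes, called \emph{blocks}. Each block has a \emph{color} in $\{1,2,3\}$, and colors are read modulo $3$.

Every unknown $a$ is a lower node. Give distinct colors to the occurrences of $a$. For an occurrence with color $i$, let $\sigma:=1$ if it is on the left side of its equation, and $\sigma:=-1$ otherwise. Choose $\ell\in\{1,\dots,6\}$ such that $i+\sigma\ell\equiv0\pmod3$, with $\ell$ even if $\sigma=1$ and odd if $\sigma=-1$. The \emph{chain} of the occurrence consists of $v_0:=a$ and new nodes $v_1,\dots,v_\ell$, where $v_j$ is lower for even $j$ and upper for odd $j$. The blocks are the following.
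\begin{itemize}
\item For each chain and $0\le j<\ell$, the set $\{v_j,v_{j+1}\}$ is a block of color $i+\sigma j$. We call $\{v_0,v_1\}$ an \emph{initial} block.
\item For each equation, the last nodes $v_\ell$ of the chains of its terms form a \emph{final} block, of color $3$.
\end{itemize}
A node $v_j$ with $j\ge1$ lies in exactly two blocks, of colors $i+\sigma(j-1)$ and $i+\sigma j$. So blocks of the same color are disjoint. An inner node \emph{misses} a color if it lies in no block of that color. For a vector $w$ and a block $B$, let $w(B):=\sum_{v\in B}w_v$.

\begin{lemma}\label{lem:blocks}
The blocks have the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let $p$ be a lower node and $q$ an upper node of a block $B$, and let $h$ be a color other than that of $B$. If neither $p$ nor $q$ misses $h$, then the block of color $h$ containing $p$ is initial, and the one containing $q$ is not.
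\item There is a vector $\omega$, positive on the lower nodes and negative on the upper nodes, with $\omega(B)=0$ for all blocks $B$.
\item If $w$ is integral and $2k\le w_{a_0}\le2^{5k}$, then $\sum_B|w(B)|>k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $B$ is initial, then all blocks containing $p=v_0$ are initial, and the second block containing $q=v_1$ is not. For the other blocks, we use that $v_j$ misses $i+\sigma(j+1)$ when $j\ge1$. If $B=\{v_j,v_{j+1}\}$ with $j\ge1$, then its nodes miss $i+\sigma(j+1)$ and $i+\sigma(j+2)$, respectively. If $B$ is final, then $p$ misses $1$ and $q$ misses $2$. In both cases one of $p,q$ misses $h$.

(b) Take a positive solution $\xi$ of the system, and put $\omega_{v_j}:=(-1)^j\xi_a$ on every chain that starts at $a$.

(c) Along a chain, $w_{v_\ell}=\sigma w_a+\sum_{j<\ell}\pm w(\{v_j,v_{j+1}\})$. So, under the assignment $a\mapsto w_a$, the error of an equation is a signed sum of the numbers $w(B)$ over its final block and the blocks of its chains. Each block belongs to only one equation. Hence $\sum_B|w(B)|$ is at least the defect, and Lemma~\ref{lem:system}(b) applies.
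\end{proof}

The digraph $D$ has the inner nodes and six more nodes $t_i,\bar t_i$, for $i=1,2,3$. Its arcs are
\begin{itemize}
\item $(t_j,\bar t_i)$, for all $i\ne j$;
\item $(p,q)$, for each lower node $p$ and upper node $q$ that lie in a common block;
\item $(p,\bar t_i)$, for each lower node $p$ that misses $i$;
\item $(t_i,q)$, for each upper node $q$ that misses $i$.
\end{itemize}
So far $A(D)$ has at most $19(120k+2)+8\le n$ columns, and we add isolated nodes until it has exactly $n$. Blocks have at most four nodes, so $A(D)$ has $O(n)$ nonzero entries. We abbreviate $x_{\bar t_i}$ to $\bar t_i$. Let $P$ be the set of points of $[0,1]^n$ that satisfy
\[
x_p\le x_q\quad\text{for all arcs }(p,q),\qquad \rho_1\le1,\qquad\rho_2\le1,\qquad\rho_3\ge1.
\]
Adding a redundant bound on the other side of each row shows that $P$ has the form~\eqref{eq:system}.

\begin{lemma}\label{lem:face}
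Every integer point of $P$ satisfies $\bar t_1+\bar t_2+\bar t_3\ge2$. If equality holds, then exactly one $t_i$ is $1$, and $\bar t_j=1-t_j$ for all $j$.
\end{lemma}

\begin{proof}
If $t_1=t_2=t_3=0$, then $\rho_1\le1$ and $\rho_2\le1$ force $y=0$, which violates $\rho_3\ge1$. So some $t_i$ is $1$, and then $\bar t_j=1$ for both $j\ne i$. In the case of equality $\bar t_i=0$, and so $t_j=0$ for $j\ne i$.
\end{proof}

For $i=1,2,3$, let $Q_i$ be the set of the points with the following coordinates.
\begin{itemize}
\item $t_i=1$, $t_j=0$ for $j\ne i$, and $\bar t_j=1-t_j$ for all $j$. Isolated nodes have value $0$.
\item $y$ equals $(0,0)$, $(0,1)$ or $(1,0)$, for $i=1$, $2$ or $3$, respectively.
\item Lower nodes that miss $i$ have value $0$, and upper nodes that miss $i$ have value $1$.
\item The nodes of each block of color $i$ have a common value. It lies in $[0,\frac12]$ if the block is initial, and in $[\frac12,1]$ otherwise.
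\end{itemize}
Thus $Q_i$ is an affine copy of a cube, with one parameter for each block of color $i$.

\begin{lemma}\label{lem:cubes}
Each $Q_i$ is contained in $P_I$.
\end{lemma}

\begin{proof}
On $Q_1,Q_2,Q_3$, the vector $(\rho_1,\rho_2,\rho_3)$ equals $(1,0,1)$, $(0,1,1)$, $(1,1,2)$. The inequalities of the arcs with an end $t_j$ or $\bar t_j$ hold by the first and third items. An arc $(p,q)$ in a block of color $i$ has $x_p=x_q$. For an arc in a block of another color, Lemma~\ref{lem:blocks}(a) gives $x_p=0$, or $x_q=1$, or $x_p\le\frac12\le x_q$. So $Q_i$ is contained in a fiber of $P$, and hence in $P_I$.
\end{proof}

\begin{proposition}\label{prop:rank}
The Chv\'atal rank of $P$ is at least $k^2/6$.
\end{proposition}

\begin{proof}
Let $z^i$ be the center of $Q_i$, and let $z:=\frac13(z^1+z^2+z^3)\in P_I$. We verify the assumptions of Lemma~\ref{lem:criterion} for the coordinate $a_0$, with $\theta:=k/12$, $N_0:=2k$ and $N_1:=2^{5k}$.

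We start with assumption (b). The maximum of $wx$ over $Q_i$ is $wz^i+\frac14\sum|w(B)|$, where the sum is over the blocks of color $i$. Averaging over $i$ and using Lemma~\ref{lem:cubes}, we get $\gap(w)\ge\frac1{12}\sum_B|w(B)|$. Now apply Lemma~\ref{lem:blocks}(c).

For assumption (a), let $0<\varepsilon\le\frac1{48}$ and $z':=z+\varepsilon e_{a_0}$. We have $z_{a_0}\le\frac14$. The head $q$ of an arc leaving $a_0$ is an upper node or a node $\bar t_i$, so $x_q=1$ on one of the three cubes, and $z_q\ge\frac13$. Hence $z'\in P$.

It remains to show that $z'\notin P_I$. Extend the vector $\omega$ of Lemma~\ref{lem:blocks}(b) by zeros, and let $g_i$ be the sum of its entries on the upper nodes that miss $i$. Every $x\in P$ satisfies $\sum_{v\in B}\omega_vx_v\le0$ for every block $B$, because $\omega(B)=0$ and no lower node of $B$ has a larger value than an upper node of $B$. If moreover $t_i=1$ and $\bar t_i=0$, then the nodes that miss $i$ have the same values as on $Q_i$. Summing over the blocks of color $i$ then gives $\omega x\le g_i$, with equality on $Q_i$. By Lemma~\ref{lem:face}, the inequality
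\[
\omega x\le g_1t_1+g_2t_2+g_3t_3
\]
holds on the face of $P_I$ defined by $\bar t_1+\bar t_2+\bar t_3=2$, and it is tight at $z$. The point $z'$ satisfies the equation of the face and violates the inequality, since $\omega_{a_0}>0$. So $z'\notin P_I$.

Since $4k\le2^{2k}$, the rank is at least $\frac k{12}\ln(2^{5k}/(4k))\ge\frac{k^2}4\ln2\ge k^2/6$.
\end{proof}

\section{No minor equal to \texorpdfstring{$A_3$}{A3} or \texorpdfstring{$A_4$}{A4}}\label{sec:nominor}

In this section $D$ is again arbitrary. The plan of the proof and its last step are those of~\cite[Section~4]{dP26}. We locate the light edges by computing the index of a lattice.

\begin{lemma}\label{lem:quotient}
Let $A$ be an integral matrix with $n$ columns, and let $X$ be a minor of $A$ with $n'$ columns. There is a linear map $\varphi:\Q^n\to\Q^{n'}$ with $\varphi(\Z^n)=\Z^{n'}$, whose kernel is spanned by elements of $E(A)$, such that each element of $E(X)$ equals $\pm2^{-r}\varphi(g)$ for some $g\in E(A)$ and some integer $r\ge0$.
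\end{lemma}

\begin{proof}
Start with the identity, and follow the operations. Deleting, reordering, negating or halving rows requires no change of $\varphi$. Reordering or negating columns is a unimodular change of coordinates. So is a pivot, which makes the pivot row a unit vector and the unit vector of the pivot column a row, up to sign. In these cases we compose $\varphi$ with the change of coordinates. When column $j$ is deleted, we compose $\varphi$ with the projection that forgets coordinate $j$. As $e_j=\pm2^{-r}\varphi(g)$ for some $g\in E(A)$, the new kernel is spanned by the old kernel and $g$.
\end{proof}

\begin{proposition}\label{prop:nominor}
Neither $A_3$ nor $A_4$ is a minor of $A(D)$.
\end{proposition}

\begin{proof}
Let $X$ be a minor of $A(D)$, and let $\varphi$ be as in Lemma~\ref{lem:quotient}. Its kernel is spanned by the vectors of a set of edges of $\Gamma$. Call the components of the spanning subgraph with these edges \emph{classes}. There are $n'+1$ classes, the point $\varphi(f_p)$ depends only on the class of $p$, and these $n'+1$ points are affinely independent. By a \emph{difference} we mean a difference of two distinct points among them, up to sign. Every nonzero element of $E(X)$ is $2^{-r}$ times a difference, with $r\ge0$, and the two classes involved are joined by an edge of $\Gamma$. In particular, the matroid of $E(X)$ over $\Q$ is graphic.

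We first exclude $A_4$. Modulo $e_1$ and the first row of $A_4$, its other two rows are $e_2+e_4$ and $e_4-e_2$. Together with $e_2$ and $e_4$, they are four pairwise independent vectors in a plane. A graphic matroid has no such minor.

Now suppose that $X=A_3$. There are four classes. No two of the six elements of $E(A_3)$ are parallel, so any two classes are joined by an edge. Let $L$ be the lattice generated by the differences. Any three independent differences form a basis of $L$. So $L$ is contained in the lattice generated by the rows of $A_3$, which is $\Z\times2\Z\times2\Z$ and has index $4$ in $\Z^3$. On the other hand, $\Z^3=\varphi(\Z^n)$ is generated by $L$ and the vectors $h_i:=\varphi(e_{y_i})$, for $i=1,2$, and $2h_i\in L$. It follows that $L=\Z\times2\Z\times2\Z$, and that $h_1,h_2$ are nonzero and distinct modulo $L$.

The six differences are primitive in $L$, so they are the rows of $A_3$ and $e_1,2e_2,2e_3$. Only two of them lie in $2\Z^3$, and these must be $2h_1=\varphi(f_\gamma-f_{t_1})$ and $2h_2=\varphi(f_{t_2}-f_\delta)$. If these two differences involved a common class, then their sum or their difference would be a third difference in $2\Z^3$. Hence $\gamma,t_1,\delta,t_2$ lie in four distinct classes.

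The classes of $\gamma$ and $t_2$ together induce a connected subgraph, so they contain a neighbor of $\gamma$. The neighbors of $\gamma$ are $t_1$, $\delta$ and $t_3$, so this neighbor is $t_3$. In the same way, $t_3$ lies in the class of $\delta$ or in that of $t_1$. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:false}]
Take $A:=A(D)$ for the digraph of Section~\ref{sec:digraph}, and apply Propositions~\ref{prop:THM}, \ref{prop:rank} and~\ref{prop:nominor}. The corollary follows at once.
\end{proof}

\section{Sharpness}\label{sec:sharp}

We prove Theorem~\ref{thm:upper} in Section~\ref{sec:upper}, and Theorem~\ref{thm:bimodular} in Sections~\ref{sec:cones} and~\ref{sec:bimodular}.

A \emph{regular space} $W\subseteq\R^E$ is the column space, or equivalently the kernel, of a totally unimodular matrix. The circuits of its \emph{matroid} are the minimal supports of nonzero vectors of $W^\perp$. For a column space, this is the matroid of the rows, both over $\Q$ and over $\mathrm{GF}(2)$. We need four standard facts~\cite{Tut65,Sch86,Oxl11}.
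\begin{enumerate}[label=(R\arabic*)]
\item Each circuit is the support of a $\{0,\pm1\}$-vector of $W^\perp$.
\item Each integer vector of $W$ is a sum of $\{0,\pm1\}$-vectors of $W$ of minimal support, without cancellation in any coordinate.
\item Imposing integer bounds on some coordinates of $W$ gives an integral polyhedron.
\item Two regular spaces with the same matroid differ only by sign changes of coordinates.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Let $A\in\T$, and let $P$ be as in~\eqref{eq:system}. Multiply the bounds on $y$ by $2$. The system defining $P$ then has the matrix $T\Delta$, where $T$ is totally unimodular and contains an identity matrix, and $\Delta$ is the diagonal matrix that doubles $y$. Let $L:=\Delta^{-1}\Z^n$. This lattice contains the vertices of $P$, and $L/\Z^n\cong(\Z/2\Z)^2$.

Let $v,v'\in P\cap L$. By (R2), $v'-v$ is a sum of vectors $g\in L$ for which the vectors $T\Delta g$ have entries in $\{0,\pm1\}$ and add up without cancellation. So $v$ plus any partial sum lies in $P$. Among any three elements of $(\Z/2\Z)^2$, some nonempty subfamily has sum zero. We can therefore arrange the terms into \emph{groups} of at most three, each with an integral sum, and a \emph{remainder} of at most two. If $v'-v$ is integral, we count the remainder as a group.

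\begin{lemma}\label{lem:facets}
If $P_I\ne\emptyset$, then $P_I$ is defined by inequalities with integral normals $w$ such that $\|w\|_\infty\le3^9\cdot18^n$.
\end{lemma}

\begin{proof}
Let $F$ be a nonempty face of $P_I$, let $U$ be the linear space parallel to its affine hull, and let $v$ be a vertex of $F$. Let $v'$ be another vertex of $F$, and let $g$ be the sum of a group of $v'-v$. The integer points $v+g$ and $v'-g$ of $P$ have the same midpoint as $v$ and $v'$, so they lie in $F$. Hence $U$ is spanned by a set $G$ of integer vectors $g$ with $v+g\in F$, with $\|g\|_\infty\le3$, and with $y$-part in $\{0,\pm1\}^2$.

The points $v+g$, for $g\in G$, lie in at most nine fibers. The intersection of $F$ with such a fiber is a face of the fiber, so the space parallel to it is regular. Thus $U$ is spanned by the columns of at most nine totally unimodular matrices and by at most nine vectors of $G$, one for each fiber. Choose a basis of $U$ among these vectors. By Laplace expansion along these at most $18$ sets of columns, each maximal subdeterminant of the basis is a sum of at most $18^n$ terms of absolute value at most $3^9$.

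By Cramer's rule, $U^\perp$ has a basis of integer vectors that satisfy the stated bound. For $F=P_I$, they give the equations of the affine hull. For a facet $F$, one of them is not constant on $P_I$, and up to sign it defines $F$.
\end{proof}

\begin{lemma}\label{lem:step}
There is an absolute constant $\kappa$ with the following property. Let $w\in\Z^n$ and $\beta\in\Z$. If $wx\le\beta$ holds on $P^{(i)}$ and $wx<\beta$ holds on $P_I$, then $wx\le\beta-1$ holds on $P^{(i+\kappa)}$.
\end{lemma}

\begin{proof}
We use two known results. The Chv\'atal rank of a rational polytope without integer points is bounded by a function of the dimension~\cite{CCT87}. Also, $F'=Q'\cap F$ for every face $F$ of a rational polytope $Q$~\cite[Section~23.1]{Sch86}. Let $\kappa-1$ be the bound of the first result in dimension $2$.

Let $F:=\{x\in P^{(i)}:wx=\beta\}$. Since the fibers lie in $P_I$, the projection of $F$ to the $y$-plane has no integer point. CG cuts for a projection are also CG cuts for the polytope itself, so $F^{(\kappa-1)}=\emptyset$. By the second result, $wx<\beta$ holds on $P^{(i+\kappa-1)}$. One more round gives the claim.
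\end{proof}

We now adapt the scaling method of Eisenbrand and Schulz~\cite{ES03}. We scale the dual multipliers, which makes the argument independent of the diameter of $P$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $P_I=\emptyset$, apply Lemma~\ref{lem:step} with $w=0$ and $\beta=0$. Otherwise, let $w$ be twice one of the normals of Lemma~\ref{lem:facets}, and let $v$ be a vertex of $P$ that maximizes $w$. There is a nonsingular matrix $S$, formed by $n$ rows of $T\Delta$ that are tight at $v$, such that $w=\lambda S$ with $\lambda\ge0$. The entries of $\Delta S^{-1}$ lie in $\{0,\pm1\}$, so $\lambda$ is integral and its entries have $O(n)$ bits.

Let $s(x):=S(v-x)$ be the vector of slacks of these rows. For $\mu\in\Z^n_{\ge0}$, let $m(\mu)$ be the minimum of $\mu s(x)$ over $P\cap\Z^n$. Let $v'$ attain it, and let $r$ be the sum of the remainder of $v'-v$. Then $v+r$ is an integer point of $P$, with $s(v+r)\le s(v')$ and with all entries of $s(v+r)$ at most $2$. Evaluating at this point gives
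\[
m(2\mu+\nu)\le2m(\mu)+2n\qquad\text{for all }\nu\in\{0,1\}^n.
\]
Suppose that $\mu s(x)\ge m(\mu)$ holds on $P^{(i)}$. Then so does $(2\mu+\nu)s(x)\ge2m(\mu)$. By at most $2n$ applications of Lemma~\ref{lem:step}, $(2\mu+\nu)s(x)\ge m(2\mu+\nu)$ holds on $P^{(i+2\kappa n)}$.

Starting from $\mu=0$, we reach $\lambda$ in $O(n)$ such steps. So $\lambda s(x)\ge m(\lambda)$ holds after $O(n^2)$ rounds, and this is the supporting inequality of $P_I$ with normal $w$.
\end{proof}

\subsection{Cones with one parity constraint}\label{sec:cones}

Let $M$ be a binary matroid on $E\cup\{\tau\}$ in which $\tau$ is neither a loop nor a coloop, and let $W\subseteq\R^E$ be a regular space with matroid $M\setminus\tau$. A \emph{join} is a set $J\subseteq E$ such that $J\cup\{\tau\}$ is a circuit. For an integer vector $s\in W$, the parity of $s(J):=\sum_{e\in J}s_e$ is the same for all joins, by (R1). We call $s$ \emph{odd} if $s(J)$ is odd. Let $K:=\{s\in W:s\ge0\}$, and let $O$ be the convex hull of the odd vectors of $K$. Since $K$ is generated by vectors with even entries, $O+K=O$. As usual, $F_7$ is the Fano matroid and $F_7^*$ is its dual.

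\begin{proposition}\label{prop:cone}
Assume that no minor of $M$ containing $\tau$ is isomorphic to $F_7^*$. If $s\in K$ and $s(J)\ge1$ for every join $J$, then $s\in O$.
\end{proposition}

The proof reduces to regular matroids and $F_7$, as Gerards~\cite{Ger90} does for signed graphs with no odd $K_4$. The next two lemmas treat these pieces.

\begin{lemma}\label{lem:split}
Let $\bar W$ be a regular space on $Y\cup\{e\}$, where $e$ lies in some circuit, and let $(u,\chi)\in\bar W$ with $u\in\R^Y_{\ge0}$. Let $\ell$ be the minimum of $u(C\setminus\{e\})$ over the circuits $C\ni e$, and let $\alpha^\pm:=\frac12(\ell\pm\chi)$. Then $\alpha^\pm\ge0$, and $u=u^++u^-$ for some $u^+,u^-\ge0$ with $(u^+,\alpha^+)\in\bar W$ and $(u^-,-\alpha^-)\in\bar W$.
\end{lemma}

\begin{proof}
By (R1), each circuit $C\ni e$ gives an equation $\chi=u(C^+)-u(C^-)$ that holds throughout $\bar W$, where $C^+,C^-$ partition $C\setminus\{e\}$. Thus $|\chi|\le\ell$, and $u(C^+)=\frac12(u(C\setminus\{e\})+\chi)\ge\alpha^+$.

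It suffices to show that $\bar W$ meets the box $\{(u',\alpha^+):0\le u'\le u\}$. If a subspace misses a box, then some vector of minimal support in its orthogonal complement has a positive inner product with all points of the box~\cite[Theorem~22.6]{Roc70}. But the equation of every circuit is satisfied somewhere in our box. For a circuit avoiding $e$, take $u'=0$. For a circuit containing $e$, use $0\le\alpha^+\le u(C^+)$.
\end{proof}

\begin{lemma}\label{lem:K4}
Let $\pi\in\R^4$, and let $\alpha_{ij}\ge0$ satisfy $\alpha_{ij}-\alpha_{ji}=\pi_i-\pi_j$ for all distinct $i,j\in\{1,2,3,4\}$. Give the edge $ij$ of $K_4$ the length $\ell_{ij}:=\alpha_{ij}+\alpha_{ji}$. If every perfect matching and every star with three edges has length at least $1$, then there are $\lambda,\mu\in\R^4_{\ge0}$ with $\sum_i(\lambda_i+\mu_i)=1$ and $\lambda_i+\mu_j\le\alpha_{ij}$ for all $i\ne j$.
\end{lemma}

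\begin{proof}
The inequalities $\lambda_i+\mu_j\le\alpha_{ij}$ have the incidence matrix of a bipartite graph as their matrix. By duality and total unimodularity, the maximum of $\sum_i(\lambda_i+\mu_i)$ equals the minimum of $\alpha(H)$ over the digraphs $H$ on $\{1,2,3,4\}$ in which every node has an entering and a leaving arc. It suffices to show that $\alpha(H)\ge1$.

The $\alpha$-weight of a directed cycle is half its length, where a $2$-cycle uses its edge twice. So $\alpha(H)\ge1$ if $H$ contains a directed $4$-cycle or two disjoint $2$-cycles. Assume that it contains neither. Each source component and each sink component of $H$ contains a directed cycle, so $H$ is strongly connected. If $H$ has no directed triangle, then it contains a spanning tree with all edges in both directions. This tree is a star, and $\alpha(H)\ge1$.

Otherwise, by symmetry, $H$ contains the triangle $1\to2\to3\to1$ and arcs $i\to4\to1$, where $i\ne3$ because there is no directed $4$-cycle. For $i=1$ and $i=2$, respectively, we obtain
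\begin{align*}
\alpha(H)&\ge\tfrac12(\ell_{12}+\ell_{13}+\ell_{14})+\tfrac12(\ell_{14}+\ell_{23})\ge1,\\
\alpha(H)&\ge\tfrac12(\ell_{13}+\ell_{24})+\tfrac12(\ell_{14}+\ell_{23})+\ell_{12}-\alpha_{12}\ge1.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
We use induction on $|E|$ and distinguish three cases.

\emph{Case 1: $M\setminus\tau$ is disconnected.} Then $W=W_1\times W_2$ and $s=(s_1,s_2)$ for a partition $E_1,E_2$ of $E$. In a binary representation, write $\tau=\tau_1+\tau_2$ with $\tau_i$ in the span of $E_i$. The matroid $M_i$ on $E_i\cup\{\tau_i\}$ is $M/E_{3-i}$, so the induction hypothesis applies to it if $\tau_i\ne0$. If, say, $\tau_2=0$, this gives $(s_1,0)\in O$, and $s\in O+K$. If both are nonzero, then the joins of $M$ are the unions of a join of $M_1$ and a join of $M_2$. So there are $\theta_1,\theta_2\ge0$ with sum $1$ such that $s_i(J)\ge\theta_i$ for all joins $J$ of $M_i$. If $\theta_i>0$, then $s_i/\theta_i$, extended by zeros, lies in $O$ by induction. Again $s\in O+K=O$.

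\emph{Case 2: $M$ is regular.} By (R4), $W$ is the projection of a regular space $\bar W$ with matroid $M$. By (R3) and (R1), the two polyhedra $\{u\ge0:(u,\pm1)\in\bar W\}$ are contained in $O$. Apply Lemma~\ref{lem:split} with $e=\tau$ and $u=s$. Then $u^\pm/\alpha^\pm\in O$ whenever $\alpha^\pm>0$, and $\alpha^++\alpha^-=\ell\ge1$. Hence $s=u^++u^-\in O+K$.

\emph{Case 3: $M\setminus\tau$ is connected and $M$ is not regular.} We first determine the structure of $M$. Every connected matroid is built from $3$-connected minors by $2$-sums~\cite[Section~8.3]{Oxl11}. Let $M_0$ be the piece that contains $\tau$. Then $M$ arises from $M_0$ by taking, at each element $e\ne\tau$, the $2$-sum with a connected matroid $M_e$ on a set $Y_e\cup\{e\}$. If nothing is attached at $e$, we let $M_e$ consist of two parallel elements. Since $M\setminus\tau$ is connected, $M_0$ is not a triangle, so $M_0\setminus\tau$ is connected. Therefore $M_0\setminus\tau$ and all $M_e$ are isomorphic to minors of $M\setminus\tau$, and they are regular. As $2$-sums preserve regularity, $M_0$ is not regular.

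We claim that $M_0$ has no $F_7^*$ minor. Such a minor can neither contain $\tau$ nor be a minor of $M_0\setminus\tau$. So it has the form $N/\tau$ for a minor $N$ of $M_0$ in which $\tau$ is neither a loop nor a coloop. Then $N^*$ is binary of rank $3$ and $N^*\setminus\tau\cong F_7$, so $\tau$ is parallel in $N^*$ to some element $g$. But then $N/g\cong F_7^*$ contains $\tau$, a contradiction.

By a theorem of Seymour~\cite{Sey80} (see~\cite[Section~12.2]{Oxl11}), a $3$-connected binary matroid without an $F_7^*$ minor is regular or isomorphic to $F_7$. So $M_0\cong F_7$. We identify $M_0\setminus\tau$ with the cycle matroid of $K_4$. The joins of $M_0$ are then the perfect matchings and the stars with three edges. The joins of $M$ arise from these by replacing each edge $e$ by $C\setminus\{e\}$, for some circuit $C\ni e$ of $M_e$.

Next, we decompose $s$. Total unimodularity is preserved by $2$-sums, so by (R4) there are regular spaces $W_e$ with matroids $M_e$ such that
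\[
W=\{(u_e)_e:\ \text{for some }\pi\in\R^4,\ (u_e,\pi_i-\pi_j)\in W_e\text{ for all }e=ij,\ i<j\}.
\]
Write $s=(u_e)_e$ in this way. Lemma~\ref{lem:split}, applied to $W_e$, gives numbers $\alpha_{ij}:=\alpha^+$, $\alpha_{ji}:=\alpha^-$ and vectors $u^{ij}:=u^+$, $u^{ji}:=u^-$. By the description of the joins, Lemma~\ref{lem:K4} applies and gives $\lambda$ and $\mu$.

Give the weight $\lambda_i$ to the set $\{i\}$ and the weight $\mu_i$ to its complement. For each of these sets $U$ with positive weight, let $s^U$ be equal to $u^{ij}/\alpha_{ij}$ on $Y_{ij}$ whenever $i\in U$ and $j\notin U$, and zero elsewhere. The denominators are positive, since $\alpha_{ij}\ge\lambda_i+\mu_j$. The vector $s^U$ lies in the part of $K$ where $\pi$ is the incidence vector of $U$. This part is a product of integral polyhedra, by (R3). Its integer points are odd, since exactly one edge of a perfect matching leaves $U$. So $s^U\in O$. Finally, the weighted average of the vectors $s^U$ is at most $s$ in every coordinate, because $\lambda_i+\mu_j\le\alpha_{ij}$. Thus $s\in O+K=O$.
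\end{proof}

\subsection{Proof of Theorem~\ref{thm:bimodular}}\label{sec:bimodular}

Let $A$ have $n$ columns and all its subdeterminants in $\{0,\pm1,\pm2\}$. Equivalently, any $n$ elements of $E(A)$ have a determinant in this set. The latter form shows that all minors of $A$ share the property.

The passage to a cone with a parity constraint is due to Veselov and Chirkov~\cite{VC09} and to Artmann, Weismantel and Zenklusen~\cite{AWZ17}. We include the details. Let $P$ be as in~\eqref{eq:system}, and let $v$ be a vertex of $P$ that is not integral. Let $E$ index the inequalities that are tight at $v$, and let $A_E$ be the matrix of their normals. Any $n$ independent rows of $A_E$ have determinant $\pm2$, since $v\notin\Z^n$. Let $S$ consist of $n$ such rows. Then $R:=A_ES^{-1}$ contains an identity matrix and its maximal subdeterminants lie in $\{0,\pm1\}$, so it is totally unimodular.

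The lattice $S\Z^n$ has index $2$, so it equals $\{\xi\in\Z^n:\tau\xi\text{ is even}\}$ for some nonzero $\tau\in\{0,1\}^n$. Let $M$ be the binary matroid of the rows of $R$ and $\tau$, and let $W$ be the column space of $R$. The slack map $s(x):=A_E(v-x)=RS(v-x)$ is an affine bijection from $\R^n$ to $W$. Since $Sv\in\Z^n\setminus S\Z^n$, it maps $\Z^n$ onto the set of odd vectors of $W$.

\begin{lemma}\label{lem:A4}
If $M$ has a minor that contains $\tau$ and is isomorphic to $F_7^*$, then $A_4$ is a minor of $A$.
\end{lemma}

\begin{proof}
The minor can be written as the restriction of $M/C$ to $F\cup\{\tau\}$, where $C\subseteq E$ is independent, $|C|=n-4$ and $|F|=6$. We regard $C$ and $F$ as subfamilies of $E(A)$, up to sign.

We first remove the elements of $C$ one at a time. If the current element is a row, we halve it if it has no odd entry, and then turn it into a unit vector by a sign change and a pivot. Once it is a unit vector, we delete its column. We obtain a minor $X$ with four columns, and a linear map $\varphi$ with kernel $\operatorname{span}(C)$ and $\varphi(\Z^n)=\Z^4$, such that $E(X)$ contains $\varphi(F)$ up to sign.

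Next, we find convenient coordinates. We have $F_7^*\setminus\tau\cong M(K_{2,3})$. By (R4), we can name and sign the vectors of $\varphi(F)$ as $a_i,b_i$, for $i=1,2,3$, so that
\[
a_1+b_1=a_2+b_2=a_3+b_3
\]
and $\{a_1,a_2,a_3,\tau\}$ is a circuit of $M/C$. The lattice of integral row vectors is generated by the rows of $S$ and $\frac12\tau S$. Since $R$ is totally unimodular, $C\cup F$ generates the same lattice as the rows of $S$. It follows that $\Z^4$ is generated by $\varphi(F)$ and $h:=\frac12(a_1+a_2+a_3)$. Put $d_i:=h-a_i$ for $i\le3$, and $d_4:=a_1+b_1-h$. Then $h=d_1+d_2+d_3$, and $\varphi(F)$ consists of the six sums $d_i+d_j$. So $d_1,\dots,d_4$ is a basis of $\Z^4$.

Since $E(X)$ generates $\Z^4$, it has an element $g=\sum_ig_id_i$ with $\sum_ig_i$ odd. The determinant of $g$ and the three sums that avoid $d_i$ is $\pm2g_i$, so $|g_i|\le1$. Suppose that three of the $g_i$ are nonzero. Choose a nonconstant $\sigma\in\{\pm1\}^4$ that agrees with these three, and a spanning tree of $K_4$ whose edges join indices of opposite sign. The determinant of $g$ and the three sums given by the tree is $\pm\sum_i\sigma_ig_i=\pm3$, which is impossible. So we may assume that $g=-d_1$.

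The vectors $-d_1$, $d_1+d_2$, $d_1+d_3$, $d_1+d_4$ form a basis $B$ of $\Z^4$ and lie in $E(X)$ up to sign. If a member of $B$ is not a unit vector up to sign, then it has an odd entry in some column $j$ with $\pm e_j\notin B$, because $B$ is independent modulo $2$. This entry is $\pm1$, so we can pivot on it after a sign change. In this way we turn all members of $B$ into unit vectors. The rows $d_i+d_j=2(-d_1)+(d_1+d_i)+(d_1+d_j)$, for $2\le i<j\le4$, then form $A_4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bimodular}]
Necessity was recalled in Section~\ref{sec:intro}. Assume that $A_4$ is not a minor of $A$. Let $P$ be as in~\eqref{eq:system}, let $z\in P'$, and let $w\in\R^n$. It suffices to find an integer point $x\in P$ with $wx\ge wz$. Let $v$ be a vertex of $P$ that maximizes $w$. We may assume that $v$ is not integral, and we use the notation above.

For a join $J$, the affine function $x\mapsto s(x)(J)$ is nonnegative on $P$ and odd on $\Z^n$. So its coefficients are even and its constant term is odd, and $s(x)(J)\ge1$ is equivalent to a CG cut. By Lemma~\ref{lem:A4} and Proposition~\ref{prop:cone}, $s(z)\in O$.

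The quantity $w(v-x)$ is a linear function $\psi$ of $s(x)$, and $\psi\ge0$ on $K$ by the choice of $v$. Since $s(z)\in O$, some odd $s'\in K$ has $\psi(s')\le\psi(s(z))$. By (R2), $s'$ is a sum of $\{0,1\}$-vectors of $W$ of minimal support, and one of them is odd. It equals $s(x)$ for some $x\in\Z^n$, and $wx\ge wz$.

It remains to check that $x\in P$. The inequalities in $E$ hold at $x$. Since the support of $s(x)$ is minimal, there are $n-1$ independent rows of $A_E$ that vanish on $v-x$, and another row that takes the value $1$ on it. These $n$ rows have determinant $\pm2$. By Cramer's rule, $|a(v-x)|\le1$ for every $a\in E(A)$. So every inequality $ax\le\beta$ of the system that is not tight at $v$ satisfies $ax<\beta+1$, and hence $ax\le\beta$.
\end{proof}

\section{Further remarks and open questions}\label{sec:remarks}

The matrices $A(D)$ also avoid the two further counterexamples of~\cite{dP26}. The matrix $A_6^+$ contains the incidence matrix of a triangle, so the matroid of $E(A_6^+)$ is not graphic. The matrix $A_7$ has a subdeterminant $8$, while the bound $4$ of Proposition~\ref{prop:THM} passes to minors. Thus the rank can be quadratic even when $A_3$, $A_4$, $A_6^+$ and $A_7$ are all excluded.

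Del Pia~\cite{dP26} asks whether these four matrices and $A_6$ form a complete list of obstructions to the EJ property, and whether a finite list exists at all. Theorem~\ref{thm:bimodular} settles both questions for subdeterminants at most $2$, but we do not settle them in general. Theorem~\ref{thm:main} shows that a list can miss matrices of arbitrarily large rank, which suggests the following weaker question.

\begin{question}\label{q:bounded}
Is the strong Chv\'atal rank bounded on the THM matrices that have none of $A_3$, $A_4$, $A_6$, $A_6^+$ and $A_7$ as a minor? Is this true at least within $\T$?
\end{question}

\end{document}
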